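# The Branching Factor of Low-Dimensional Multi-Agent Search Is $n^2d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent tree search can avoid enumerating the $d^n$ joint actions of $n$ agents by fitting an additive model with $nd$ parameters at each node. The regret guarantees for this approach concern a single node. We determine the minimax regret of the whole search. Suppose that at every state the optimal action values are within $\zeta$ of a monotone mixture of per-agent utilities with slope ratio $\kappa$, where $\kappa=1$ is the additive case. With horizon $H$, $N$ simulator calls and at least polylogarithmically many agents, the minimax simple regret is

$$\min\Big\{1,\ \sqrt{(\kappa^2n^2d)^H/N}+\zeta\big(\kappa\min\{n,\sqrt{nd}\}\big)^H\Big\},$$

up to a polylogarithmic factor per level. A fully decomposed planner attains this rate on arbitrary stochastic dynamics, without knowing $\zeta$. The lower bound holds even on deterministic trees. Thus noise at the leaves alone raises the branching factor of additive search from $nd$ to $n^2d$, and representation error compounds exponentially with depth for every choice of fitting loss.

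## 1 Introduction

Monte Carlo Tree Search (MCTS) treats each node of a search tree as a bandit problem [1]. When $n$ agents each have $d$ actions, this bandit has $d^n$ arms. MALinZero, by Tang, Chen and Lan [2], replaces it with a linear bandit in $nd$ per-agent parameters. It fits them with an asymmetric loss that is meant to reduce the harm of an imperfect representation. Its authors leave nonlinear and fully decomposable versions open.

However, a regret bound for one node does not give the cost of planning. The feedback at an internal node comes from other searches, so it is both expensive and biased. Extrapolating from a few children to $d^n$ children magnifies this bias. Lower bounds do not automatically multiply either. A parent needs only the *value* of each child, and estimating a value can be polynomially cheaper than finding a good action [3].

In this work, we determine how much low-dimensional representations save over the whole tree, and how accurate they must be. Our contributions are the following.

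- We give a planner with sample complexity $\tilde O((\kappa^2n^2d)^H/\varepsilon^2)$ at every fixed horizon. It handles nonlinear monotone mixing, and each agent chooses from its own table of $d$ scores.
- We prove a matching lower bound for all adaptive planners. The proof encodes the value of a node in its children so that it stays hidden at all precisions simultaneously. This allows the hardness to multiply across levels.
- We show that each level amplifies representation error by $\kappa\min\{n,\sqrt{nd}\}$, up to a logarithm. In particular, error $(2/3)^H$ already forces $e^{\Omega(n)}/H$ simulator calls.

## 2 Related Works and Background

We consider a cooperative Markov decision process with horizon $H$, an arbitrary state space and joint actions $a\in[d]^n$, where $d\ge2$. A simulator call at $(h,s,a)$ returns a fresh reward and next state. Rewards have means in $[-1,1]$ and 1-subgaussian noise. The optimal values satisfy $|Q_h^*|\le1$, $V_h^*(s)=\max_aQ_h^*(s,a)$ and $V^*_{H+1}=0$. A planner makes at most $N$ calls and recommends an action $\hat a$ at the root $s_1$. Its *regret* is $V_1^*(s_1)-Q_1^*(s_1,\hat a)$.

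**Factorized representations.** VDN [4] represents joint values additively, and QMIX [5] uses monotone mixing. For $H=1$ and additive rewards, the sample complexity is known to be $\tilde\Theta(n^2d/\varepsilon^2)$ [3]. Comparing one agent's actions while randomizing the others is the idea behind factored bandits [6]. One-step error amplification by the square root of the dimension is known for linear models [7, 8] and approximately modular functions [9]. Our construction for representation error uses geometrically shrinking values, as in [10]. That work assumes one parameter vector shared across states, whereas here each node has its own.

**MCTS-based planning.** Sparse sampling [11] and finite-time analyses of MCTS [12] enumerate actions, so their bounds are exponential in $n$. MALinZero analyzes the bandit at one node. Its nonlinear successor NonZero [13] analyzes convergence to a local optimum at one node. Our planner uses multilevel Monte Carlo, which was applied to Bellman equations with enumerable actions in [14]. We know of no earlier matching bounds for factorized search with $H\ge2$.

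**Lower-bound tools.** Moment-matching priors come from nonsmooth functional estimation [15, 16]. Recent work on value estimation in linear bandits [17] transfers them to adaptive measurements and uses a hybrid argument. The one-node part of our proof is of the same kind, and we do not claim that idea. We also borrow the use of perfect squares from the dual polynomial for OR [18], a product argument from decision trees [19], and Gaussian oracles from query composition [20]. The new ingredient is the value encoding and its simulation lemma, Lemma 5.

## 3 Minimax Rates for Multi-Agent Tree Search

Throughout, $C$ denotes an absolute constant that may change between occurrences, and

$$L=\lceil100\ln(2nHN)\rceil,\qquad \Lambda=\min\{n,\sqrt{nd}\}.$$

Full proofs are in Appendix A.

### 3.1 Low-Dimensional Representations at Every Node

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of functions $f:[d]^n\to\mathbb R$ that admit utilities $q_1,\dots,q_n:[d]\to\mathbb R$ with

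$$q_i(b)-q_i(c)\ \le\ f(b,a_{-i})-f(c,a_{-i})\ \le\ \kappa\,\big(q_i(b)-q_i(c)\big)\tag{1}$$

for all $i$, all $a_{-i}$ and all $b,c$ with $q_i(b)\ge q_i(c)$.

The class $\mathcal F_1$ consists of the additive functions used by MALinZero. The class $\mathcal F_\kappa$ contains every QMIX mixture whose partial derivatives lie in $[\gamma,\kappa\gamma]$ for some $\gamma>0$. Some restriction on slopes is needed, since the indicator of a single joint action is a monotone mixture.

A process is *$(\kappa,\zeta)$-decomposable* if every $Q_h^*(s,\cdot)$ is within $\zeta$ of $\mathcal F_\kappa$ in the supremum norm. No relation between the utilities at different states is assumed. Let $\mathcal R^*(N)$ be the minimax expected regret over these processes.

**Theorem 1 (Minimax Regret).** *Let*

$$\Psi=\min\Big\{1,\ \sqrt{(\kappa^2n^2d)^H/N}+\zeta(\kappa\Lambda)^H\Big\}.$$

*If $n\ge8000L^5$, then*

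$$(CL^8)^{-H}\,\Psi\ \le\ \mathcal R^*(N)\ \le\ (CL^{3/2})^H\,\Psi .$$

This follows by combining Theorems 2–4 below with the trivial bound $\mathcal R^*\le2$. The lower bound needs some condition on $n$, because for fixed $n$ and large $N$ one can enumerate all joint actions.

**Corollary (The Order of the Sample Complexity).** *Fix $H$ and let $n\to\infty$. Suppose that $\varepsilon\le1/10$ and that $d,\kappa,1/\varepsilon$ are at most polynomial in $n$.*

1. *If $\zeta\le\frac\varepsilon2(44\kappa\Lambda)^{-H}$, then $\tilde\Theta\big((\kappa^2n^2d)^H/\varepsilon^2\big)$ calls are necessary and sufficient for expected regret $\varepsilon$.*
2. *If $\zeta\ge\varepsilon(\kappa\Lambda)^{-H}\ln^{H+1}n$, then no polynomial number of calls suffices.*

Part 1 follows from Theorems 2 and 3, and part 2 from Theorem 4.

### 3.2 Deriving a Decomposed Planner and Analyzing Regret

Let $\epsilon_k=2^{-k}$ and $u=\lceil\log_2(24\kappa n)\rceil$. The procedure $\mathrm{Search}(h,s,\ell)$ aims for accuracy $\epsilon_\ell$. Every call uses fresh randomness.

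**Algorithm 1 (Decomposed Multilevel Search).**

*Procedure* $\mathrm{Increment}(h,s,a,k)$:

1. Call the simulator at $(h,s,a)$, obtaining a reward $X$ and a state $s'$.
2. If $k=0$, return $X$.
3. Otherwise return $\mathrm{Search}(h+1,s',k)-\mathrm{Search}(h+1,s',k-1)$, clipped to $[-5\epsilon_k,5\epsilon_k]$.

*Procedure* $\mathrm{Search}(h,s,\ell)$:

1. If $h=H+1$ or $\ell=0$, return $0$. Otherwise set all scores $S_i(c)=0$, and let $J_k=300L^24^{\ell+u-k}$ for $0\le k\le\ell+u$.
2. **Expansion.** For each $k$, repeat the following $J_k$ times. Each agent independently orders its $d$ actions uniformly at random, which produces $d$ joint actions. For each such $a$, draw $D=\mathrm{Increment}(h,s,a,k)$. Every agent $i$ adds $D/J_k$ to $S_i(a_i)$.
3. **Selection.** Each agent picks $\hat a_i\in\arg\max_cS_i(c)$.
4. **Back-Propagation.** For each $k$, average $J_k$ fresh draws of $\mathrm{Increment}(h,s,\hat a,k)$. Return the sum of these averages, clipped to $[-1,1]$.

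The planner recommends the action $\hat a$ selected at the root. Each agent needs only its own actions and the shared scalars $D$. No optimization over joint actions is performed, and the work is $O(n)$ per simulator call.

**Theorem 2 (Regret Bound).** *For all $n,d,H,N$, Algorithm 1 with a root accuracy level that does not depend on $\zeta$ makes at most $N$ calls and has expected regret at most*

$$6\sqrt{(C\kappa^2n^2dL^3)^H/N}+(44\kappa\Lambda)^H\zeta .$$

**Proof sketch.** The increments telescope, so only a few children need an accurate search. Clipping limits the effect of levels that are finer than the unknown representation error. Orthogonality of the per-agent marginals limits the amplification of bias to $O(\kappa\Lambda)$.

### 3.3 Noise and the Branching Factor

A *tree instance* has the sequences of joint actions as its states, and each transition appends the chosen action. Only the last step gives a reward, which equals the value of the leaf plus $\mathcal N(0,1)$ noise. The planner may query any leaf directly.

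Without noise, an additive tree can be solved from $(n(d-1)+1)^H$ leaves. At each node it suffices to evaluate one joint action and its single-agent deviations. Noise changes the base of this exponential.

**Theorem 3 (Lower Bound for Exact Representations).** *Let $\zeta=0$, $n\ge8000L^5$ and $R_1=(401L^2)^{1-H}$. Every planner has expected regret at least*

$$\frac18\min\Bigg\{R_1,\ \frac1{\sqrt N}\Big(\frac{\kappa^2n^2d}{CL^{16}}\Big)^{H/2}\Bigg\}$$

*on some $(\kappa,0)$-decomposable tree instance. If also $n\ge(CL^5)^H$, then $R_1$ can be replaced by $1$.*

**Proof sketch.** (i) We write the value $v$ of a node as a sum of noisy digits at geometrically decreasing scales, and give each digit to its own group of agents. (ii) A group stores its digit in the frequencies of two types of utility function. The types have different expected maxima but are almost indistinguishable below a threshold precision. (iii) Consequently, observing the children with total precision $\tau$ can be simulated by observing $v$ with precision $\tau/K$, where $K=\tilde\Omega(\kappa^2n^2d)$. (iv) Applying this simulation $H-1$ times leaves a one-step problem with budget $N/K^{H-1}$.

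### 3.4 Representational Limitations

**Theorem 4 (Amplification of Representation Error).** *Let $\lambda=\ln(8H(N+1))$ and $n\ge36\lambda$. Every planner has expected regret at least*

$$\frac14\min\Big\{1,\ \zeta\,\max\Big\{\frac32,\frac{\kappa\Lambda}{16\lambda}\Big\}^H\Big\}$$

*on some $(\kappa,\zeta)$-decomposable tree instance. This holds even without noise, and even if $Q_h^*(s,\cdot)\in\mathcal F_\kappa$ exactly for all $h<H$.*

The theorem covers every loss function, including asymmetric ones. In the worst case, none improves on the amplification of Algorithm 1 by more than a factor $O(\lambda)$ per level. At $\zeta=(2/3)^H$, expected regret below $1/4$ requires $8H(N+1)>e^{n/36}$.

## 4 Conclusions

At every fixed depth, low-dimensional representations make multi-agent search polynomial in the number of agents. Up to logarithms, the optimal branching factor is $\kappa^2n^2d$, and a fully decomposed planner attains it. To keep this saving, the representation must become more accurate by a factor of about $\kappa\Lambda$ with each additional level.

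**Limitations:** The bounds differ by $L^{O(H)}$. They identify the base of the exponential up to $n^{o(1)}$ when $L=n^{o(1)}$, but not for horizons comparable to $n$. The constants are large, and we report no experiments. The lower bounds do not exclude gains from additional structure shared across states.

## References

[1] L. Kocsis, C. Szepesvári. Bandit based Monte-Carlo planning. ECML, 2006.

[2] S. Tang, J. Chen, T. Lan. MALinZero: Efficient low-dimensional search for mastering complex multi-agent planning. NeurIPS, 2025.

[3] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[4] P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296.

[5] T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.

[6] J. Zimmert, Y. Seldin. Factored bandits. NeurIPS, 2018.

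[7] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[8] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[9] F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. FOCS, 2015.

[10] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[11] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[12] D. Shah, Q. Xie, Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

[13] S. Tang, Z. Zhang, M. Imani, T. Lan. NonZero: Interaction-guided exploration for multi-agent Monte Carlo tree search. arXiv:2605.00751.

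[14] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[16] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

[17] Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

[18] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[19] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. FOCS, 1994.

[20] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.

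## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 2

**Setup.** Put $W=1201\,dL^34^u\le C\kappa^2n^2dL^3$. If $N<4W^H$, the claimed bound exceeds $2$ and any action will do. Otherwise run $\mathrm{Search}(1,s_1,\ell_0)$, where $\ell_0\ge1$ is the largest integer with $W^H4^{\ell_0}\le N$. Every level that occurs is at most $\ell_0+Hu\le\log_4N\le L$. Also $2(nd+1)\le2^L$. Put

$$\delta=4^{-L},\qquad E_h=(44\kappa\Lambda)^{H+1-h}\zeta .$$

For a function $f$ on $[d]^n$, write $\bar f_i(c)=\mathbb E[f(A)\mid A_i=c]$ with $A$ uniform. Write $\operatorname{osc}$ for the maximum minus the minimum.

**Cost.** We claim that $\mathrm{Search}(h,s,\ell)$ makes at most $W^{H+1-h}4^\ell-1$ calls. This is clear when it returns immediately. By induction, an increment of level $k$ costs at most $2W^{H-h}4^k$. The total is therefore at most

$$(d+1)(L+1)\cdot600L^24^{\ell+u}W^{H-h}\le W^{H+1-h}4^\ell-1 .$$

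**Accuracy.** We show by backward induction on $h$ that, with probability at least $1-\delta$, the value returned by $\mathrm{Search}(h,s,\ell)$ is within $\epsilon_\ell+E_h$ of $V_h^*(s)$. On the same event, the selected action (if there is one) has regret at most $\epsilon_\ell+E_h$. The cases $h=H+1$ and $\ell=0$ are immediate. Otherwise write $Q=Q_h^*(s,\cdot)$, $E=E_{h+1}$ and $\epsilon'=\epsilon_{\ell+u}$.

*(i) Bias.* Let $\mu(a)=\sum_{k=0}^{\ell+u}\mathbb E\,\mathrm{Increment}(h,s,a,k)$. Let $k^*$ be the largest $k\le\ell+u$ such that $k=0$ or $\epsilon_k\ge E$. Then $\epsilon_{k^*}\le\epsilon'+2E$.

For $1\le k\le k^*$, the unclipped difference has absolute value at most $3\epsilon_k+2E\le5\epsilon_k$ with probability at least $1-2\delta$. Clipping thus changes its mean by at most $4\delta$. The unclipped means for $k\le k^*$ telescope to a number within $\epsilon_{k^*}+E+2\delta$ of $Q(a)$. The levels above $k^*$ contribute at most $5\epsilon_{k^*}$ in absolute value. Hence

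$$\|\mu-Q\|_\infty\le6\epsilon_{k^*}+E+(4L+2)\delta\le7\epsilon'+13E .$$

Choose $f\in\mathcal F_\kappa$ within $\zeta$ of $Q$ and put $\beta=\mu-f$. Then $\|\beta\|_\infty\le b:=7\epsilon'+13E+\zeta$.

*(ii) Amplification.* The variables $\bar\beta_i(A_i)-\mathbb E\beta(A)$ are projections of $\beta(A)$ onto mutually orthogonal subspaces. Thus $\sum_i\operatorname{Var}\bar\beta_i\le b^2$. Moreover,

$$\operatorname{osc}\bar\beta_i\le2\min\Big\{b,\sqrt{d\operatorname{Var}\bar\beta_i}\Big\}.$$

By Cauchy–Schwarz, $\sum_i\operatorname{osc}\bar\beta_i\le2\Lambda b$.

*(iii) Concentration.* In each repetition of the expansion step, exactly one joint action has $a_i=c$, and its other coordinates are independent and uniform. So $S_i(c)$ is a sum of independent terms and has mean $\bar\mu_i(c)$. Its subgaussian variance proxy is at most

$$\sum_k25\epsilon_k^2/J_k\le\epsilon'^2/(6L).$$

The same bound holds for the sum in step 4, whose mean given $\hat a$ is $\mu(\hat a)$. All $nd+1$ estimates are within $\epsilon'$ of their means, except with probability at most $2(nd+1)e^{-3L}\le\delta$.

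*(iv) Conclusion.* Let $a_i^*$ maximize $q_i$, so that $a^*$ maximizes $f$. On the event in (iii), the two inequalities in (1) and the choice of $\hat a$ give

$$f(a^*)-f(\hat a)\le\kappa\sum_i\big(\bar f_i(a_i^*)-\bar f_i(\hat a_i)\big)\le\kappa\sum_i\big(\operatorname{osc}\bar\beta_i+2\epsilon'\big)\le2\kappa\Lambda b+2\kappa n\epsilon'.$$

The regret under $Q$ is larger by at most $2\zeta$. The returned value is within $b+\epsilon'$ of $Q(\hat a)$. Since $\zeta\le E$, the regret and the value error are both at most

$$2\zeta+3\kappa\Lambda b+3\kappa n\epsilon'\le24\kappa n\epsilon'+44\kappa\Lambda E\le\epsilon_\ell+E_h .$$

This completes the induction. The expected regret at the root is at most $\epsilon_{\ell_0}+2\delta+E_1\le6\sqrt{W^H/N}+E_1$. ∎

### A.2 Proof of Theorem 3

**Setup.** A *probe* of a function $F$ at $x$ with precision $t$ returns $F(x)+\mathcal N(0,1/t)$, with fresh noise. A *$\tau$-learner* is a randomized adaptive procedure whose precisions sum to at most $\tau$ on every run. It makes a bounded number of probes, with precisions from a finite set. It is *sparse* if it probes at most $N$ distinct points. A planner on a tree instance is a sparse $N$-learner for the leaf values.

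Let $P_F$ be the law of a learner's transcript. By the chain rule,

$$\mathrm{KL}(P_F\|P_{F'})=\tfrac12\,\mathbb E_F\sum t\,(F(x)-F'(x))^2,$$

where the sum runs over the probes $(x,t)$. Pinsker's and Jensen's inequalities then give

$$\frac1B\sum_{c=1}^B\mathrm{TV}(P_0,P_{\mathbf 1_c})\le\frac12\sqrt{\tau/B},\qquad \mathrm{TV}(P_F,P_{F+\rho})\le\frac{|\rho|}2\sqrt\tau,\tag{2}$$

where $\mathbf 1_c$ is the indicator of $c\in[B]$ and $\rho$ is a constant.

**Lemma 1 (Products).** *Let $F_1,\dots,F_r$ be independent random functions. Let $\phi_i\ge0$ be a bounded function of the history of probes to $F_i$. Suppose that $\mathbb E\phi_i\le\eta$ for every $\tau$-learner for $F_i$ alone. Then $\mathbb E\prod_i\phi_i\le\eta^r$ for every learner that probes all the functions and spends at most $\tau$ on each.*

*Proof.* Given a history for $F_i$, let $U_i$ be the largest conditional expectation of the final $\phi_i$ over continuations on $F_i$ alone. Continuations must respect the budget, the allowed precisions and the bound on the number of probes. Thus $U_i$ is defined by finite backward induction.

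We have $U_i\ge\phi_i$, and initially $U_i\le\eta$. The posterior of $(F_1,\dots,F_r)$ is always a product. Hence a probe to $F_i$ does not increase $U_i$ in conditional expectation, and it leaves the other $U_j$ unchanged. So $\prod_iU_i$ is a supermartingale. ∎

**Lemma 2 (Hidden Keys).** *Let $0<\alpha\le1/4$, $k\ge12L/\alpha^2$ and $\tau\le d\alpha^3/(12L)$. Let $M(a)$ count the coordinates in which $a$ agrees with a uniformly random key in $[d]^k$. The output $\hat a$ of any $\tau$-learner for $M$ satisfies*

$$\Pr\big(|M(\hat a)-k/d|>\alpha k\big)\le2e^{-L}.$$

*Proof.* Call a coordinate *good* if $\hat a$ agrees with the key there, and put $p=1/d$. For the other tail, call it good if it disagrees, and put $p=1-1/d$. Let $r=\lceil2L/\alpha\rceil\le3L/\alpha$.

Fix a set $I$ of $r$ coordinates and reveal the rest of the key. A probe of precision $t$ can be simulated by summing separate probes of precision $rt$ to the $r$ agreement indicators. By (2), an $r\tau$-learner for one coordinate makes that coordinate good with probability at most $p+\frac12\sqrt{r\tau/d}\le p+\alpha/4$. Apply Lemma 1, taking $\phi_i$ to be the largest posterior probability that coordinate $i$ is good, over all choices of $\hat a_i$. It follows that all of $I$ is good with probability at most $(p+\alpha/4)^r$.

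Suppose that more than $(p+\alpha)k$ coordinates are good, which requires $p+\alpha<1$. Then a uniformly random $I$ is entirely good with probability at least $(p+\alpha-r/k)^r\ge(p+3\alpha/4)^r$. This tail therefore has probability at most

$$\Big(\frac{p+\alpha/4}{p+3\alpha/4}\Big)^r\le(1-\alpha/2)^r\le e^{-L}.\qquad∎$$

**Lemma 3 (Two Types of Agent).** *There are distributions $\pi_0,\pi_1$ on functions $\theta:[d]\to[0,1]$ with the following properties.*

1. *The numbers $e_b=\mathbb E_{\pi_b}\max\theta$ satisfy $g:=e_1-e_0\ge1/(8L^{3/2})$.*
2. *For every $d/(32L^4)$-learner for $\theta$, the transcript laws under $\pi_0$ and $\pi_1$ are within total variation $2^{1-L}$.*

*Proof.* Let $Z=\mathrm{Bin}(2L,\frac12)-L$, and let $\nabla\varphi(z)=2\varphi(z)-\varphi(z-1)-\varphi(z+1)$. Then

$$\mathbb E[(-1)^Z\varphi(Z)]=4^{-L}(\nabla^L\varphi)(0).\tag{3}$$

Each parity of $Z$ has probability $1/2$. By (3), the two laws of $Z$ conditioned on its parity have the same moments of degree below $2L$. Under $\pi_b$, we draw $Z$ conditioned on having parity $b$. We will use the bound $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$.

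*Case $d<L^2$.* Put $\omega=Z/(2L)$. Let $\theta(1)=\frac12+\omega$ and $\theta(c)=\frac12$ for $c>1$. We have $\nabla|z|=-2\cdot\mathbf 1[z=0]$. Symmetry and (3) give

$$g=\frac{\mathbb E[|Z|\mid\text{odd}]-\mathbb E[|Z|\mid\text{even}]}{4L}=\frac1{4L}\binom{2L-2}{L-1}4^{1-L}\ge\frac1{8L^{3/2}} .$$

The budget is at most $1$. The probes of action $1$ can therefore be generated from increments of a Brownian motion with drift $\omega$ on $[0,1]$. Its endpoint, which has law $\mathcal N(\omega,1)$, is a sufficient statistic.

The density of this law relative to $\mathcal N(0,1)$ is $\sum_j\omega^j\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The terms with $j<2L$ cancel between the two mixtures, and $|\omega|\le1/2$. So the total variation is at most $(\sum_{j\ge2L}4^{-j}/j!)^{1/2}\le2^{1-L}$.

*Case $d\ge L^2$.* Form $L^2$ disjoint blocks of $B=\lfloor d/L^2\rfloor$ actions each. Choose $t\in\{0,1\}^{L^2}$ uniformly among the vectors of weight $Z^2$. In each block $l$ with $t_l=1$, give value $1$ to an independent uniformly random action. All other values are $0$. Then $\max\theta=\mathbf 1[Z\ne0]$, so

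$$g=\Pr(Z=0\mid\text{even})\ge1/\sqrt L.$$

Let $\chi_S(t)=\prod_{l\in S}(-1)^{t_l}$. Its mean given the weight of $t$ is a polynomial of degree at most $|S|$ in that weight. Hence $\mathbb E_{\pi_0}\chi_S=\mathbb E_{\pi_1}\chi_S$ whenever $|S|<L$.

As a reference law, let $t$ be uniform on $\{0,1\}^{L^2}$, which makes the blocks independent. Let $\nu_l$ be the posterior mean of $(-1)^{t_l}$ under this law. The transcript density under $\pi_b$, relative to the reference law, is

$$\sum_S(\mathbb E_{\pi_b}\chi_S)\prod_{l\in S}\nu_l .$$

For a learner on block $l$ alone, $\mathbb E|\nu_l|$ equals the total variation between the cases $t_l=0$ and $t_l=1$. By (2) and $B\ge d/(2L^2)$, this is at most $1/(8L)$. Lemma 1 now bounds the total variation between the two transcript laws by

$$\sum_{j\ge L}\binom{L^2}j(8L)^{-j}\le\sum_{j\ge L}(e/8)^j\le2^{1-L}.\qquad∎$$

**Encoding a value.** Fix $0<R\le1$. Given $v\in[-R,R]$, we construct a random function $Q\in\mathcal F_\kappa$ whose maximum is exactly $v$.

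Let $m=\lfloor n/(5L)\rfloor\ge1600L^4$, so that $mg^2\ge25L$. Form $L$ disjoint groups of agents. Group $j$ consists of a set $I_j$ of $m$ agents that store a digit, and $4m$ further agents that hold a key. The keys are independent and uniform, and $M_j(a)$ counts the agreements of $a$ with key $j$. The remaining agents have no effect. Put

$$\sigma_j=2^{-j}R,\qquad\Delta_j=\frac{10\sqrt L\,\sigma_j}{\kappa mg},\qquad\bar e=\frac{e_0+e_1}2 .$$

Draw $y_j\sim\mathcal N(v,\sigma_j^2)$ independently. Then, for $j=1,\dots,L$ in order:

1. Set $x_j=y_j-\sum_{l<j}z_l$.
2. Let $p_j$ be $\frac12+x_j/(10\sqrt L\sigma_j)$, clipped to $[0,1]$.
3. Draw $\theta_i\sim p_j\pi_1+(1-p_j)\pi_0$ independently for $i\in I_j$.
4. Set $z_j=\kappa\Delta_j\sum_{i\in I_j}(\max\theta_i-\bar e)$.

With $\psi(x)=x+(\kappa-1)(x-4m)_+$, define

$$Q^\circ(a)=\sum_{j=1}^L\Delta_j\Big[\psi\Big(M_j(a)+\sum_{i\in I_j}\theta_i(a_i)\Big)-4m-\kappa m\bar e\Big].$$

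Finally, let $\rho=v-\sum_jz_j$ and $Q=Q^\circ+\rho$. We write $Q\sim\mathrm{Enc}_R(v)$.

The slopes of $\psi$ lie in $[1,\kappa]$, so $Q\in\mathcal F_\kappa$. The $j$th summand of $Q^\circ$ has maximum $z_j$, so $\max Q=v$. Also $\operatorname{osc}Q\le\sum_j5\kappa m\Delta_j\le400L^2R$, so

$$\|Q\|_\infty\le401L^2R.\tag{4}$$

The residual $\rho$ is very small:

$$\Pr\big(|\rho|>2\sqrt L\,2^{-L}\big)\le4Le^{-L/2}.\tag{5}$$

To see this, apply the Gaussian tail bound and Hoeffding's inequality, using $mg^2\ge25L$. Outside an event of the stated probability, for all $j$,

$$|y_j-v|\le\sqrt L\sigma_j,\qquad\big|z_j-10\sqrt L\sigma_j(p_j-\tfrac12)\big|\le\sqrt L\sigma_j .$$

We have $x_1=y_1$ and $x_{j+1}=(y_{j+1}-y_j)+(x_j-z_j)$. By induction, $|x_j|\le5\sqrt L\sigma_j$, no clipping occurs, and $|x_j-z_j|\le\sqrt L\sigma_j$. Since $\rho=(v-y_L)+(x_L-z_L)$, this gives (5).

Given $y=(y_1,\dots,y_L)$, the law of $Q^\circ$ does not depend on $v$. Call this law $\Pi_y$. Define

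$$K=\frac{d\kappa^2m^2g^2}{6400L^5}\ge\max\Big\{1,\frac{\kappa^2n^2d}{CL^{10}}\Big\},\qquad T_j=\frac d{32L^4\Delta_j^2}=\frac{2K}{\sigma_j^2}.$$

**Lemma 4 (Fine Digits Are Hidden).** *Suppose that $y$ and $y'$ agree in their first $j-1$ coordinates. For every sparse $T_j$-learner for $Q^\circ$, the transcript laws under $\Pi_y$ and $\Pi_{y'}$ are within total variation $\xi:=4LNe^{-L}+4n2^{-L}$.*

*Proof.* We modify $\Pi_y$ in two steps.

First replace $\psi$ by the identity in all groups $l\ge j$. This changes no answer until the learner probes an action with $M_l(a)>3m$ for some $l\ge j$. In the modified system, condition on all parameters except key $l$. The learner then acts as a learner for $M_l$ with budget $T_j\Delta_l^2\le d/(32L^4)$. Apply Lemma 2, with $k=4m$ and $\alpha=1/4$, to each of its at most $N$ distinct probed actions. By a union bound, this step costs at most $2LNe^{-L}$ in total variation.

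Next replace $p_l$ by $1/2$ for $l=L,L-1,\dots,j$, in that order. When group $l$ is treated, the later groups no longer depend on it. Conditioned on all other groups, $p_l$ is therefore fixed and the $\theta_i$ with $i\in I_l$ are independent. Change their laws one at a time. Given all other parameters, the learner acts as a $d/(32L^4)$-learner for $\theta_i$. By Lemma 3, each change costs at most $2^{1-L}$. There are at most $n$ changes in total.

The resulting law depends only on $y_1,\dots,y_{j-1}$. The triangle inequality finishes the proof. ∎

**Lemma 5 (Removing One Level).** *Let $F:\mathcal X\to[-R,R]$ with $\mathcal X$ finite. Let $F'(x,\cdot)\sim\mathrm{Enc}_R(F(x))$ independently for each $x$. For $\tau\le N$, every sparse $\tau$-learner for $F'$ can be simulated by a sparse $(\tau/K)$-learner for $F$. The simulator does not depend on $F$, and for every $F$ the simulated transcript is within total variation $1/(8H)$ of the true one. The simulator probes $x$ only when the simulated learner probes some $(x,a)$.*

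*Proof.* First consider a single point $x$, with $v=F(x)$. By (2) and (5), dropping $\rho$ costs at most $4Le^{-L/2}+\sqrt{NL}\,2^{-L}$.

Set $T_0=0$ and $T_{L+1}=\infty$. A probe belongs to *phase $j$* if the total precision up to and including it lies in $(T_j,T_{j+1}]$. To answer a probe in phase $j$, the simulator does the following.

1. It obtains those of $y_1,\dots,y_j$ that it does not yet have. It gets $y_l$ by probing $F(x)$ with precision $\sigma_l^{-2}$.
2. It forms $y^{(j)}=(y_1,\dots,y_j,0,\dots,0)$.
3. It draws the answer from the posterior predictive law under the prior $\Pi_{y^{(j)}}$, given the previous probes and answers. This law is always defined, because Gaussian densities are positive.

If the learner spends precision $\tau_x$, then the simulator spends

$$\sum_{l\ge1:\,T_l<\tau_x}\frac{T_l}{2K}\le\frac43\cdot\frac{\tau_x}{2K}\le\frac{\tau_x}K .$$

To bound the error, fix $y$ and the learner's internal randomness. Let $\eta_j$ be the total variation between the simulated transcript and the transcript under $\Pi_{y^{(j)}}$, both stopped at the end of phase $j$. Then $\eta_0=0$.

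During phase $j$, these two processes use the same conditional laws. So $\eta_j$ is at most their distance at the end of phase $j-1$. Up to that time the learner has spent at most $T_j$. Lemma 4, applied to $y^{(j-1)}$ and $y^{(j)}$, gives $\eta_j\le\eta_{j-1}+\xi$. Since $y^{(L)}=y$, the total error for one point is at most

$$L\xi+4Le^{-L/2}+\sqrt{NL}\,2^{-L}\le13L^2nNe^{-L/2}.$$

For general $\mathcal X$, run an independent simulator at each point. Replace the true answers by simulated ones for one point at a time, indexing points by the order in which they are first touched. When a point is first touched, its encoding is independent of the past, and the rest of the system acts as a learner for it. So the single-point bound applies to each of the at most $N$ replacements. By the choice of $L$, the total error is at most $13L^2nN^2e^{-L/2}\le1/(8H)$. ∎

**Proof of Theorem 3.** Put $R_h=(401L^2)^{h-H}$. Fix $0<\alpha\le1/4$ with $n\ge12L/\alpha^2$, and let

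$$\Delta=\min\Bigg\{\frac1{\kappa n},\ \frac{R_1}{\alpha n},\ \sqrt{\frac{d\alpha^3K^{H-1}}{12LN}}\Bigg\}.$$

Let $M$ count agreements with a uniform key in $[d]^n$. Call $a$ *typical* if $|M(a)-n/d|\le\alpha n$. Give the children of the root the values

$$f(a)=\Delta\big[M(a)-n/d+(\kappa-1)(M(a)-n/d-\alpha n)_+\big].$$

Then $f\in\mathcal F_\kappa$ and $|f|\le1$. Every typical action has $|f(a)|\le R_1$ and regret at least $\kappa\Delta n/4$.

Below an atypical child $a$, give every node the value $f(a)$. Below a typical child, proceed recursively: a node of depth $h<H$ and value $v$ draws the values of its children from $\mathrm{Enc}_{R_h}(v)$, using fresh randomness. By (4), the values at depth $h$ in these subtrees lie in $[-R_h,R_h]$. The value of every internal node is the maximum of its children's values. So this is always a $(\kappa,0)$-decomposable tree instance.

List the first actions of the leaves that the planner queries, together with its recommendation. Let $\mathcal E$ be the event that this list contains an atypical action. We bound its probability in three steps.

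1. The probability of $\mathcal E$ does not depend on what lies below atypical children. We may therefore give these children value $0$ and encode their subtrees recursively too.
2. Apply Lemma 5 once for each depth from $H-1$ down to $1$, each time conditioning on the key and the values down to that depth. Up to total variation $1/8$, the list is then produced by an $(N/K^{H-1})$-learner for the depth-one values. This learner probes only actions on its list.
3. Until it probes an atypical action, this learner observes $\Delta(M-n/d)$. As a learner for $M$, its budget is $\Delta^2N/K^{H-1}\le d\alpha^3/(12L)$. Apply Lemma 2 to each of the at most $N+1$ entries of the list.

Hence $\Pr(\mathcal E)\le1/8+2(N+1)e^{-L}\le1/2$. The expected regret over the random instance is at least $\kappa\Delta n/8$, so it is at least this large on some fixed instance.

Taking $\alpha=1/4$ gives the first claim. If $n\ge(CL^5)^H$, we may take $\alpha=R_1/4$. Then

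$$\kappa\Delta n=\min\Bigg\{1,\ \sqrt{\frac{\kappa^2n^2d}{768LN}\Big(\frac K{(401L^2)^3}\Big)^{H-1}}\Bigg\},$$

which gives the second claim. ∎

### A.3 Proof of Theorem 4

**Setup.** Let $w=\sqrt{2n\lambda/d}+\lambda$ and $M_\pm=n/d\pm w$. Since $n\ge36\lambda$ and $\lambda>2$, we have $w\le n/4$ and $w\le2\lambda n/\Lambda$. In particular $M_+\le3n/4$. Define

$$\phi(x)=\frac{x-M_-+(\kappa-1)(x-M_+)_+}{2w+\kappa(n-M_+)},\qquad\Gamma=1+\frac{\kappa(n-M_+)}{2w}\ge\max\Big\{\frac32,\frac{\kappa\Lambda}{16\lambda}\Big\}.$$

The function $\phi$ is increasing and satisfies $\phi(n)=1$. It maps $[0,n]$ into $[-1,1]$, and it maps $[M_-,M_+]$ onto $[0,1/\Gamma]$.

**The instance.** Give every internal node $s$ an independent uniform key, with agreement count $M_s$. Call $a$ *typical at $s$* if $M_s(a)\in[M_-,M_+]$. By Bernstein's inequality, a fixed action is atypical with probability at most $2e^{-\lambda}$. Call a node *live* if all actions on its path from the root are typical.

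Give the root the value $v=\min\{1,\zeta\Gamma^H\}$. Define

$$V(sa)=\begin{cases}V(s)\,\phi(M_s(a))&\text{if }s\text{ is live},\\ V(s)&\text{otherwise.}\end{cases}$$

A live node of depth $h$ has value in $[0,v\Gamma^{-h}]$. At every internal node $s$, the function $a\mapsto V(sa)$ belongs to $\mathcal F_\kappa$ and has maximum $V(s)$.

Let the mean reward of a leaf be $0$ if it is live, and its value $V$ otherwise. This changes each leaf by at most $v\Gamma^{-H}\le\zeta$. It changes no internal value, because the key of a live parent $s$ is atypical and still attains $V(s)\ge0$. The instance is therefore $(\kappa,\zeta)$-decomposable, and it is exactly decomposable before the last step.

**Regret.** Run the planner against the instance whose mean rewards are all zero. Its queries and its recommendation are then independent of the keys. With probability at least $1-2H(N+1)e^{-\lambda}=3/4$, all queried leaves are live and the recommendation is typical at the root.

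On this event, the planner behaves identically on our instance when given the same internal randomness and the same noise, if any. Its regret is then at least $v(1-1/\Gamma)\ge v/3$. The expected regret over the random keys is at least $v/4$, so it is at least $v/4$ on some fixed instance. ∎
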